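\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb E}
\newcommand{\Dop}{D_{\mathrm{op}}}
\newcommand{\tO}{\widetilde O}

\begin{document}
\title{The Complexity of Effective-Balance Design\\ in Ethereum Proof-of-Stake}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ethereum bounds the stake behind each validator identity by an activation threshold and a cap. Zhang and Wang evaluate these rules through the equilibria of a complete-information game in which validators with linear--quadratic costs first choose identity counts and then choose stakes. We classify the rules by the worst-case complexity of finding such an equilibrium.

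If the cap equals the threshold, as it did before the Pectra upgrade, an $\varepsilon$-equilibrium can be found in time polynomial in the input length and $\log(1/\varepsilon)$. For every fixed larger cap, including no cap, the problem is PPAD-hard at inverse-polynomial accuracy. One validator that can afford a second identity is enough for hardness, even if its share of stake is below any prescribed constant, and the hard populations have no pure equilibrium. Without such a validator, a pure equilibrium can be found in polynomial time. For every cap above the threshold, it is also NP-hard to approximate the best or worst equilibrium value of expected total stake, or of the expected identity count, within a small constant factor.
\end{abstract}

\section{Introduction}

A proof-of-stake protocol does not choose how much stake secures it. It chooses rules, and stakers respond. Comparing two rules therefore requires predicting that response. In the standard models of proportional rewards this is easy: the equilibrium is unique and is found by solving one equation in the total stake \citep{arnosti,bahrani}.

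Ethereum's rules apply to validator identities, and one owner may operate many identities. Each identity needs 32 ETH to activate. Until the Pectra upgrade, 32 ETH was also the most that an identity could stake effectively. That cap is now 2,048 ETH for compounding validators \citep{eip7251}.

\citet{zw} model the response to these rules as a \emph{restructuring game}. Validators choose how many identities to operate, and the stake market then clears subject to the implied bounds. They prove that a mixed equilibrium exists, search numerically for pure equilibria, and formulate the designer's problem in terms of a rule that selects one equilibrium for each design. Their analysis leaves open whether a pure equilibrium always exists, whether any equilibrium can be found efficiently, and whether the designer's objective can be evaluated efficiently.

There are good reasons to expect positive answers. There is one market, each validator is described by three numbers, costs are convex, and all validators earn the same yield. We show that all three answers are nevertheless negative as soon as the cap exceeds the threshold, the last two under standard complexity assumptions.

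\paragraph{Our contribution.}
The source of the difficulty is an option. When the cap exceeds the threshold, a solo validator that activates an identity must stake the threshold and may add more if the yield is high. Its entry decision then depends on the shape of the yield distribution, and validators with different costs respond to different parts of that distribution. An operator with many identities can commit to a quantity and thereby set the yield. In equilibrium the operator may have to randomize, and entry decisions determine which randomizations are optimal. We show that this feedback can simulate an arbitrary circuit with cycles.

Within the model of \citet{zw}, the results are as follows.
\begin{itemize}
\item \emph{A dichotomy for effective-balance rules.} Approximate equilibria are computable in polynomial time when the cap equals the threshold (Proposition~\ref{prop:rigid}). Every other fixed design is PPAD-hard at inverse-polynomial accuracy (Theorem~\ref{thm:ppad}).
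\item \emph{One validator that can split is enough.} If nobody can afford two identities, a pure equilibrium exists and is easy to find (Proposition~\ref{prop:nosplit}). At Ethereum's current parameters, our hard populations have one operator, and everyone else owns at most 33 ETH. They have no pure equilibrium.
\item \emph{The designer's objective is hard to approximate.} For every fixed design with a cap above the threshold, the best and worst equilibrium values of expected stake and expected participation are NP-hard to approximate within some constant factor (Theorem~\ref{thm:np}).
\end{itemize}

\noindent\textbf{Paper structure.} Section~\ref{sec:model} gives the circuit problem and the model. Section~\ref{sec:easy} treats the tractable settings. Section~\ref{sec:hard} proves hardness of equilibrium computation, and Section~\ref{sec:design} turns to the designer. Section~\ref{sec:discussion} discusses the scope of the results. Longer proofs are in the appendices.

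\subsection{Related Work}

The closest work is that of \citet{zw}, whose game we use without change. Its second stage is a Cournot market. The commitment value of a minimum quantity goes back to \citet{dixit} and \citet{saloner}, and \citet{mazorra} study commitment through false identities. Our hard populations resemble a dominant firm facing a competitive fringe \citep{tasnadi}, except that the fringe decides on entry at the same time as the firm commits.

For a single market with integer quantities, \citet{abolhassani} and \citet{todd} give polynomial-time algorithms under concave and linear inverse demand, respectively. Proposition~\ref{prop:rigid} adapts this type of search over total quantity to Ethereum's convex yield curve. \citet{he} show that deciding pure existence in Tullock contests is NP-complete when many players have increasing returns, and they give a fully polynomial approximation scheme. PPAD-hardness is known for Cournot competition across a network of markets \citep{hm} and for anonymous games at exponentially small error \citep{cdo}. A recent preprint on discrete Tullock contests \citep{tullock} proves PPAD-completeness at inverse-polynomial error in its general model. It also shows that such hardness under convex costs would contradict the exponential time hypothesis for PPAD. In contrast, our hard games have one market, convex quadratic costs, and only one player with more than two first-stage actions.

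We reduce from the \textsc{Pure-Circuit} problem of \citet{dfhm}. Using auxiliary opponents to force a player to mix over many actions is an idea from the reductions of \citet{dgp} and \citet{cdt}. Those reductions specify payoff entries freely, whereas here every interaction must pass through one market-clearing yield. We encode a distribution by its call-option values, as in \citet{bl}. NP-hardness of optimizing over the equilibria of general games is due to \citet{gz}, and inapproximability to \citet{cs}.

\section{Preliminaries and Model}\label{sec:model}

\subsection{Preliminaries}

An instance of \textsc{Pure-Circuit} has nodes with values in $\{0,1,\bot\}$, each the output of exactly one gate. A NOR gate must output $1$ if both inputs are $0$, and $0$ if some input is $1$. A PURIFY gate has one input and two outputs. At least one output must lie in $\{0,1\}$, and both must equal the input if the input lies in $\{0,1\}$. Finding an assignment that satisfies all gates is PPAD-complete \citep[Theorem 2.1]{dfhm}. We use a numerical variant with a single kind of gate. Below, $\proj_I$ denotes projection onto an interval $I$.

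\begin{definition}[Circuit]
A circuit has gates $v=1,\dots,k$. Gate $v$ has two input gates $u,u'$, possibly equal, and an offset $o_v\in\{-2,0,2\}$. A solution is a vector $X\in\mathbb R^k$ such that, for every gate,
\begin{equation}\label{eq:gate}
\bigl|X_v-\proj_{[-1,1]}\bigl(o_v-4\max\{X_u,X_{u'}\}\bigr)\bigr|\le\tfrac1{10}.
\end{equation}
Gate $v$ is \emph{true} if $X_v\ge0.9$ and \emph{false} if $X_v\le-0.9$.
\end{definition}

\begin{lemma}\label{lem:circuit}
Finding a solution of a circuit is PPAD-hard.
\end{lemma}
\begin{proof}
Read true as $1$, false as $0$, and anything else as $\bot$. A gate with offset $0$ is a NOR gate, and it is a negation when its inputs coincide. For PURIFY, negate the input to obtain a value $X'$, and feed $X'$ to two gates with offsets $2$ and $-2$. The first is true if $X'\le0$, and the second is false if $X'\ge0$. If the original input is true or false, then $|4X'|\ge3.6$ and both outputs agree with it.
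\end{proof}

\subsection{Model}

A design is $\mathcal D=(\alpha,\underline r,\bar r)$, with reward coefficient $\alpha>0$, threshold $\underline r>0$, and cap $\bar r\in[\underline r,\infty]$. A population consists of $M$ validators. Validator $i$ has budget $B_i$ and cost $C_i(q)=c_iq+\kappa_iq^2/2$, where $c_i>0$ and $\kappa_i\ge0$. At total stake $S$, the \emph{yield} is $p(S)=\alpha/\sqrt S$, and staking $Q_i$ pays $Q_ip(S)-C_i(Q_i)$.

Validators simultaneously choose identity counts $L_i\in\{0,\dots,\lfloor B_i/\underline r\rfloor\}$. They then observe the counts and simultaneously choose stakes $Q_i\in[L_i\underline r,\min\{B_i,L_i\bar r\}]$. The count $L_i=0$ gives zero stake and payoff. For $L_i>0$, put
\begin{equation}\label{eq:reset}
Q_{i,L_i}(z)=\proj_{[L_i\underline r,\,\min\{B_i,L_i\bar r\}]}\phi_i(z),
\qquad
\phi_i(z)=\frac{p(z)-c_i}{\kappa_i+p(z)/(2z)}.
\end{equation}
For every nonzero count profile, the second stage has a unique equilibrium in validator totals. Its total $S$ is the unique solution of $\sum_{i:L_i>0}Q_{i,L_i}(z)=z$, and $Q_i=Q_{i,L_i}(S)$ \citep[Corollary 1]{zw}. The sum is continuous and lies between two positive constants. Hence it exceeds $z$ for $z<S$ and is less than $z$ for $z>S$.

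\begin{definition}[Equilibrium]
The restructuring game is the finite game in identity counts with these continuation payoffs. An \emph{equilibrium} is a possibly mixed Nash equilibrium of this game. An \emph{$\varepsilon$-equilibrium} is a mixed profile at which no validator gains more than $\varepsilon$ by deviating.
\end{definition}

The designer values total stake $S$ and the identity count $\Dop=\sum_iL_i$ through an increasing objective $\Phi(S,\Dop)$. All finite parameters are rational. In the hardness results the design is fixed and the population is the input.

\section{Tractable Settings}\label{sec:easy}

When the cap equals the threshold, a count determines a stake, and there is no option to add more.

\begin{proposition}[Cap equal to threshold]\label{prop:rigid}
If $\bar r=\underline r$, an $\varepsilon$-equilibrium can be computed for every population in time polynomial in the input length and $\log(1/\varepsilon)$.
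\end{proposition}

Appendix~\ref{app:easy} gives the algorithm. With a larger cap, the game remains easy as long as nobody can split.

\begin{proposition}[No splitting]\label{prop:nosplit}
Under any design, if $B_i<2\underline r$ for all $i$, then a pure equilibrium exists and can be computed in polynomial time.
\end{proposition}
\begin{proof}
We use the ordering argument for entry games of \citet{berry}. Let $\bar c_i=c_i+\kappa_i\underline r/2$. An active validator has a nonnegative payoff if $p(S)\ge\bar c_i$, because it could stake $\underline r$. Otherwise its payoff is negative, because its average cost is at least $\bar c_i$.

Scan the validators with $B_i\ge\underline r$ in increasing order of $\bar c_i$. Admit $i$ if the yield after admission is at least $\bar c_i$. This is a rational test of~\eqref{eq:reset} at $z=(\alpha/\bar c_i)^2$. The final yield is at least $\bar c_i$ for the last validator admitted, and hence for all admitted validators. Every admission raises $S$, so each rejected validator would still lose by entering.
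\end{proof}

\section{Caps above the Threshold}\label{sec:hard}

Fix a design with $\bar r>\underline r$ and let $h=\min\{\bar r/\underline r-1,\,1/32\}$. We show that populations can simulate a simpler \emph{entry game}, that entry games can simulate \emph{interval systems}, and that interval systems can simulate circuits.

Each intermediate problem has rational data and a tolerance. Its \emph{size} is the largest of its encoding length, the absolute values of its parameters, the reciprocal of its tolerance, and, for an entry game, the reciprocal of the spacing $\Delta$. A construction is \emph{polynomial} if its running time and output size are polynomial in the input size.

\subsection{Entry as an Option}\label{sec:entry}

Measure stake in units of $\underline r$. For a large reference stake $Z$, choose the money unit so that $p(z)=(z/Z)^{-1/2}$. Write the yield as $p=1+\delta y$ for a small constant $\delta>0$. We also call $y$ the yield. The corresponding total stake is $ZT(y)$, where $T(y)=(1+\delta y)^{-2}$.

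Let $K$ be a closed interval with left endpoint $u$ and length $|K|\le h\gamma$, where $\gamma\ge1$. A \emph{solo validator of type $(K,\gamma)$} has
\[
B=1+|K|/\gamma,\qquad c=1+\delta(u-\gamma),\qquad \kappa=\delta\gamma .
\]
It can afford exactly one identity, and its budget does not exceed the cap. If it is active and takes the yield as given, it stakes $q(y)$ and earns $\delta\pi(y)$, where
\begin{equation}\label{eq:solo}
q(y)=1+\frac{|K\cap(-\infty,y]|}{\gamma},\qquad
\pi(y)=y-u+\frac\gamma2+\frac1\gamma\int_K(y-x)_+\,dx .
\end{equation}
The last term is the value of the option to add stake.

\begin{definition}[Entry game]
An entry game has an integer $n\ge4$, a spacing $0<\Delta\le1/(200n)$, and yield \emph{levels}
\[
y_{-2}=-2,\qquad y_{-1}=1,\qquad y_a=2+a\Delta\quad(0\le a\le n).
\]
Each level has a constant $d_a$. There are finitely many \emph{groups} $j$, each with a weight $W_j>0$ and a type $(K_j,\gamma_j)$, where $K_j\subseteq[0,3]$, $|K_j|\le h$, and $1\le\gamma_j\le7$.
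\end{definition}

A \emph{state} consists of a distribution $\mu$ over levels and numbers $s_j\in[-1,1]$. The fraction of group $j$ that enters is $(1+s_j)/2$. Write $\bar y$ for the mean of $\mu$ and $\Psi(x)=\sum_a\mu_a(y_a-x)_+$ for its call-option values. Define
\begin{equation}\label{eq:entry}
\Gamma_j=\gamma_j\bar y+\int_{K_j}\Psi-\gamma_j\Bigl(u_j-\frac{\gamma_j}2\Bigr),
\qquad
g_a=d_a+\sum_jW_j\gamma_js_j\,q_j(y_a).
\end{equation}
Thus $\Gamma_j=\gamma_j\sum_a\mu_a\pi_j(y_a)$ measures the gain from entry, and $g_a$ measures the rival stake that the operator faces at level $a$. The state is an \emph{$e$-solution} if:
\begin{itemize}
\item[(E1)] $|\Gamma_j|>e$ implies $s_j=\sgn\Gamma_j$, for every group $j$;
\item[(E2)] $\mu_a>0$ implies $(y_a+3)g_a\le\min_b\,(y_b+3)g_b+e$, for every level $a$.
\end{itemize}

We say that a validator \emph{nearly optimizes} if every count that it uses is within $2/Z$ money units of a best response.

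\begin{proposition}[Populations simulate entry games]\label{prop:population}
Fix a rational $0<\omega\le h/100$ and let $\delta=10^{-5}\omega$. From an entry game and a tolerance $e$, one can construct in polynomial time a number $Z$ and a population of $M=\Theta(Z)$ validators, where $Z$ may be taken above any prescribed polynomial in the size. The population consists of one operator with budget $\frac32\omega Z$, a set of $M_0$ solo background validators, and a set of solo validators for each group. An efficiently computable affine map sends mixed profiles to states.

Suppose that the operator and the background validators nearly optimize. Then:
\begin{itemize}
\item[(i)] Condition (E2) holds. If $|\Gamma_j|>e$, every member of group $j$ has an expected entry payoff with the sign of $\Gamma_j$ and absolute value above $2/Z$. In particular, (E1) holds for each group whose members nearly optimize.
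\item[(ii)] With probability one, every validator holds at most a share $2\omega$ of total stake.
\item[(iii)] Up to errors of at most $e$,
\[
\frac{\E S}{Z}=\sum_a\mu_aT(y_a),\qquad
\frac{\E\Dop}{Z}=\frac{M_0}{Z}+\sum_a\frac{\omega\mu_a}{y_a+3}.
\]
\end{itemize}
\end{proposition}

The background validators shape the operator's payoff so that it has peaks of almost equal height at the levels. Entry by the groups then decides which peaks are highest. Appendix~\ref{app:population} gives the proof.

\subsection{Interval Systems}

The function $\Psi$ is convex and linear between levels, and its slope jumps by $\mu_a$ at $y_a$. We store information in a small perturbation $f$ of a reference function with strictly increasing slopes. By~\eqref{eq:entry}, a group responds to the integral of this perturbation over its interval. Its entry steepens rival supply over the same interval. The next definition keeps only this structure.

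\begin{definition}[Interval system]
An interval system has an integer $n\ge4$, biases $\beta_0,\dots,\beta_{n-1}$, and finitely many \emph{sensors}. Sensor $j$ has an interval $I_j\subseteq[0,n]$, a threshold $\tau_j\in[-1,1]$, and a weight $w_j\ge1$. One sensor, whose interval starts at $0$, is \emph{marked}.
\end{definition}

A state consists of numbers $s_j\in[-1,1]$ and a continuous function $f$ on $[0,n]$ that is linear on each \emph{cell} $[a,a+1]$ and has $f(n)=0$. The \emph{reading} of sensor $j$ and the \emph{load} on cell $a$ are
\[
R_j=\int_{I_j}f-\tau_j,\qquad J_a=\beta_a+\sum_jw_js_j\,|I_j\cap[a,a+1]| .
\]
The state is a \emph{$\zeta$-solution} if:
\begin{itemize}
\item[(I1)] $|f|\le1+\zeta$;
\item[(I2)] $|R_j|>\zeta$ implies $s_j=\sgn R_j$, for every sensor $j$;
\item[(I3)] $|J_a|>\zeta$ implies $|f(a)+\sgn J_a|\le\zeta$, for every cell $a$.
\end{itemize}

\begin{proposition}[Entry games simulate interval systems]\label{prop:entry}
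There is a polynomial construction that maps an interval system and $0<\zeta\le1/10$ to an entry game with $n\Delta\le\zeta$, a tolerance $e\le\zeta$, and an affine map $\mu\mapsto f$ with polynomially bounded coefficients. The game has one group for each sensor, together with auxiliary groups.

Suppose that a state satisfies (E2), and satisfies (E1) for the auxiliary groups. Then:
\begin{itemize}
\item[(i)] Conditions (I1) and (I3) hold. If $|R_j|>\zeta$, then $|\Gamma_j|>e$ and $\sgn\Gamma_j=\sgn R_j$. In particular, (E1) for a sensor's group implies (I2) for that sensor.
\item[(ii)] Every level has positive probability, and $|\bar y|\le e$.
\item[(iii)] If the marked sensor has $s_*\in\{-1,1\}$, then $|\Psi(1)-(\frac14-\frac{s_*}{20})|\le\zeta$.
\end{itemize}
\end{proposition}

The main difficulty is to exclude solutions in which the operator abandons some levels. The auxiliary groups fix the mean yield and confine $\Psi$ to a narrow band. A minimum principle gives the lower edge of the band, and every function in the band has a kink at every level. Appendix~\ref{app:entry} gives the proof.

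Two obstacles remain before an interval system can compute. A long sensor reads and loads every cell between its endpoints. It also loads what it reads, whereas a wire in a circuit should not affect its source. Both obstacles are removed by giving each gate a block of four cells, covered by one heavy sensor. That sensor forces the integral of $f$ over the block to be nearly zero, and it offsets the load of every sensor that passes over the block.

\begin{lemma}[Interval systems simulate circuits]\label{lem:interval}
There is an absolute constant $\xi_0>0$ with the following property. Given a circuit with $k$ gates, a gate $v^*$, and a rational $0<\xi\le\xi_0/k$, one can efficiently construct an interval system of size polynomial in $k$, $1/\xi$, and the encoding length of $\xi$. In every $\xi^2$-solution, the values $X_v=f(4v-2)$ satisfy~\eqref{eq:gate} with error at most $1/20$. Moreover, $s_*=-1$ if $v^*$ is true, and $s_*=1$ if $v^*$ is false.
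\end{lemma}

Appendix~\ref{app:interval} gives the construction.

\subsection{Hardness of Equilibrium Computation}

\begin{theorem}[Equilibrium computation]\label{thm:ppad}
Fix any design with $\underline r<\bar r\le\infty$ and any $\bar x>0$. Computing an $M^{-5}$-equilibrium for a population of $M$ validators is PPAD-hard. This holds even for populations such that:
\begin{itemize}
\item[(a)] all validators but one have budgets at most $\frac{33}{32}\underline r$, and the total budget is $O(M)$;
\item[(b)] in every equilibrium, every share of stake is at most $\bar x$ with probability one;
\item[(c)] no pure equilibrium exists.
\end{itemize}
\end{theorem}

\begin{proof}
Given a circuit, apply Lemma~\ref{lem:interval}, then Proposition~\ref{prop:entry} with $\zeta=\xi^2$, and then Proposition~\ref{prop:population} with $\omega\le\bar x/2$. Property (a) holds by construction, and (b) is Proposition~\ref{prop:population}(ii). The distribution $\mu$ is the image of the operator's mixed strategy under a map from counts to levels (Appendix~\ref{app:population}). A pure equilibrium would therefore put all probability on one level, contrary to Proposition~\ref{prop:entry}(ii). This proves (c).

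Take an $M^{-5}$-equilibrium. The money unit of Section~\ref{sec:entry} is $\Theta(Z^{-1/2})$. In that unit, regrets are $O(Z^{-9/2})$ and all payoffs have absolute value $O(Z)$. Delete every count that is more than $1/Z$ worse than a best response, and renormalize. Each validator loses probability $O(Z^{-7/2})$, so the expected payoff of any count changes by $O(Z^{-3/2})$. All validators nearly optimize in the new profile.

By the three simulation results, the new profile gives values that satisfy~\eqref{eq:gate} with error $1/20$. The values computed from the original profile differ from these by $O(Z^{-7/2})$ times a fixed polynomial in $k$. For large $Z$ they solve the circuit. Lemma~\ref{lem:circuit} completes the proof.
\end{proof}

Taking $\bar x<2/3$ shows that all equilibria of the hard populations satisfy the share condition imposed by \citet[Assumption 1]{zw}.

\section{The Designer's Problem}\label{sec:design}

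\citet{zw} score a design by $\E\,\Phi(S,\Dop)$ under a given equilibrium-selection rule. By Theorem~\ref{thm:ppad}, no such rule can output its equilibrium in polynomial time when $\bar r>\underline r$, unless all of PPAD is solvable in polynomial time. The designer might still hope to estimate the best or worst value of its objective without finding an equilibrium. This is also hard.

\begin{theorem}[Evaluating a design]\label{thm:np}
Fix any design with $\underline r<\bar r\le\infty$ and any $\bar x>0$. There is a constant $\varepsilon_0>0$ such that, given a population satisfying (a)--(c) and positive targets $S^*,D^*$, it is NP-hard to distinguish the following cases:
\begin{itemize}
\item some equilibrium has $\E S\ge(1+\varepsilon_0)S^*$ and $\E\Dop\ge(1+\varepsilon_0)D^*$;
\item every equilibrium has $\E S\le S^*$ and $\E\Dop\le D^*$.
\end{itemize}
The same holds with ``some'' and ``every'' exchanged.
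\end{theorem}

Consequently, for any nonzero linear objective $\Phi$ with nonnegative weights, neither the best nor the worst equilibrium value has a polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$.

The circuit is stored in very small changes to the yield distribution. The marked sensor amplifies one gate into a change of constant size: the yield reaches its highest range with probability about $0.3$ if the gate is true, and about $0.2$ if it is false. Appendix~\ref{app:np} gives the proof.

\section{Discussion}\label{sec:discussion}

In this model, separating the cap from the threshold changes what can be predicted about staking. The second stage is still solved by one scalar equation, but the first stage can encode any problem in PPAD. The size of the gap does not matter for this conclusion. Propositions~\ref{prop:rigid} and~\ref{prop:nosplit} show that hardness needs both an adjustable balance and a validator that can split. A search over pure profiles may succeed on a particular population, as it does in the simulations of \citet{zw}, but it cannot be a general method.

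The results concern worst-case populations with finely chosen costs. They do not show that Ethereum's present population is hard to analyze, and the constant $\varepsilon_0$ is very small. They also rely on the model's timing, in which counts are observed and stay fixed while stakes adjust. We prove PPAD-hardness and do not address membership in PPAD. The complexity at coarser accuracy, and with a bounded number of validator types, remains open.

\appendix

\section{Proof of Proposition~\ref{prop:rigid}}\label{app:easy}

Measure stake in units of $\underline r$, so that $Q_i=L_i$ and $p(z)=\alpha'/\sqrt z$ with $\alpha'^2$ rational. Let $b_i=\lfloor B_i\rfloor$ and $\bar B=1+\sum_ib_i$. For integers $1\le k\le z$, the gain from validator $i$'s $k$th identity, when that identity brings the total to $z$, is
\[
m_i(k,z)=kp(z)-(k-1)p(z-1)-C_i(k)+C_i(k-1).
\]
The second term is zero when $k=1$. The gain decreases in $k$ at fixed $z$. Payoffs are concave in own stake, so $m_i(k+1,z+1)\le m_i(k,z)$. We also have
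\begin{equation}\label{eq:subst}
m_i(k,z+1)\le m_i(k,z)\qquad\text{if }k=1\text{ or }k\le2z/3 .
\end{equation}
To see this, let $\varphi(z)=p(z)-p(z+1)$. The case $k=1$ is immediate. For $k\ge2$, the right side minus the left is $k\varphi(z)-(k-1)\varphi(z-1)$, and
\[
\frac{\varphi(z)}{\varphi(z-1)}
=\sqrt{\frac{z-1}{z+1}}\left(1-\frac{2}{(\sqrt{z+1}+\sqrt{z-1})(\sqrt z+\sqrt{z+1})}\right)
\ge\Bigl(1-\frac1z\Bigr)\Bigl(1-\frac1{2z}\Bigr)\ge1-\frac1k .
\]
The product in the denominator is at least $4z$ because $\sqrt{z^2-z}\ge z-\frac23$ and $\sqrt{z^2-1}\ge z-\frac13$ for $z\ge2$.

Let $N_i(z)$ count the $k\le\min\{b_i,z\}$ with $m_i(k,z)\ge0$, and let $N=\sum_iN_i$. These numbers are found by binary search. Every sign test below involves at most three square roots and is decided exactly by squaring. If $N(1)=0$, inactivity is an equilibrium. Otherwise, since $N(\bar B)<\bar B$, bisection finds $z\ge1$ with $N(z)\ge z\ge N(z+1)$.

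\paragraph{Case 1: $N_i(z+1)\le N_i(z)$ for all $i$.}
Choose $N_i(z+1)\le L_i\le N_i(z)$ with $\sum_iL_i=z$. No validator gains by adding or removing one identity. By concavity, this is a pure equilibrium.

\paragraph{Case 2: $k:=N_i(z+1)>N_i(z)$ for some $i$.}
Then $k\le z$ and $m_i(k,z)<0\le m_i(k,z+1)$. By~\eqref{eq:subst}, $k\ge2$ and $k>2z/3$. Concavity gives $N_i(z)=k-1$. Put $w=z-k+1$, so that $w-1<z/3$. Every positive integer $l\le w$ then equals $1$ or is less than $2z/3$.

For $j\ne i$ and $x\in[0,1]$, let $m_j^x(l)=(1-x)m_j(l,z)+xm_j(l,z+1)$, and let $N_j^x$ count the $l\le\min\{b_j,w\}$ with $m_j^x(l)\ge0$. By~\eqref{eq:subst}, $N_j^x$ is nonincreasing in $x$. Also, $\sum_{j\ne i}N_j^0\ge w>\sum_{j\ne i}N_j^1$. For any $\varepsilon'>0$, bisection gives $x<x'\le x+\varepsilon'$ with $\sum_{j\ne i}N_j^x\ge w>\sum_{j\ne i}N_j^{x'}$. Choose $N_j^{x'}\le L_j\le N_j^x$ with sum $w$, and choose $j^*$ with $L_{j^*}>N_{j^*}^{x'}$.

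Validator $i$ plays $k$ with probability $x$ and $k-1$ otherwise. Validator $j^*$ plays $L_{j^*}$ with probability $x''$ and $L_{j^*}-1$ otherwise, where $x''$ is within $\varepsilon'$ of the root of $t\mapsto(1-t)m_i(k,z)+tm_i(k,z+1)$. Every other $j$ plays $L_j$. Put $\varepsilon''=2\alpha'\bar B\varepsilon'$. The two randomized identities have expected gains within $\varepsilon''$ of zero.

Consider any other $j$. It has $L_j\le w-1\le2(z-1)/3$. By~\eqref{eq:subst}, its last identity, if any, has expected gain at least $m_j^x(L_j)\ge0$. One more identity, if feasible, has expected gain at most $m_j^x(L_j+1)\le\varepsilon''$. Expected payoffs are concave in own count, so every regret is at most $\bar B\varepsilon''$. Choosing $\varepsilon'$ with $\bar B\varepsilon''\le\varepsilon$ completes the proof.\qed

\section{Proofs in Section~\ref{sec:hard}}

\subsection{Proof of Proposition~\ref{prop:population}}\label{app:population}

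Let $N$ be the size of the entry game. We write $\tO(x)$ for a quantity of absolute value at most $N^{O(1)}x$, uniformly over count profiles, with constants that depend only on the design and $\omega$. Let $1/\theta$ be a sufficiently large fixed power of $N$. Choose a polynomially bounded $Z\ge\theta^{-2}$ such that $Z/\underline r$ is a perfect square. The change of money unit is then rational.

\paragraph{Step 1: Design the background supply.}
On $[-3,8]$ we have $-3\delta\le T'<0$ and $0<T''\le7\delta^2$. Hence $F(y)=T(y)-\omega/(y+3)$ satisfies $F''\le-\omega/1000$ on $(-3,8]$. Its tangent $\ell_a$ at $y_a$ has slope in $[\omega/30,\omega]$. The function $U_a=T-\ell_a$ satisfies
\begin{equation}\label{eq:tangent}
U_a(y)\le\frac{\omega}{y+3}-\frac{\omega(y-y_a)^2}{2000},
\qquad
U_a(y)=\frac\omega{y+3}-O\bigl((y-y_a)^2\bigr)\ \text{ if }|y-y_a|\le\tfrac12 .
\end{equation}
Put $d_a'=d_a-\sum_jW_j\gamma_jq_j(y_a)$. Define the background supply $Y$ and the remaining stake $U$ by
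\[
Y=\min_a\,(\ell_a+\theta d_a'),\qquad U=T-Y=\max_a\,(U_a-\theta d_a').
\]
The slopes of $U$ lie in $[-2\omega,-\omega/30]$. Each $U_a(y)$ is within $350\delta^2$ of $\omega(2y_a+3-y)/(y_a+3)^2$. Therefore
\begin{equation}\label{eq:ends}
1.9\,\omega\le U(-3)\le2.1\,\omega,\qquad U(8)\le-\omega/30 .
\end{equation}

\paragraph{Step 2: Specify the population.}
The function $Y$ is concave, increasing, and piecewise linear. On $[-3,8]$ it can be written as
\[
Y(y)=Y(-3)+\sum_l\lambda_l\bigl(\min\{y,x_l\}+3\bigr),
\]
with at most $n+3$ terms, $x_l\in(-3,8]$, $\lambda_l\ge0$, and $\sum_l\lambda_l\le\omega$. Let $\gamma^\circ=11/h$. The population consists of:
\begin{itemize}
\item $\lfloor Z\gamma^\circ\lambda_l\rfloor$ background validators of type $([-3,x_l],\gamma^\circ)$, for each $l$;
\item $\lfloor Z(Y(-3)-\gamma^\circ\sum_l\lambda_l)\rfloor\ge0.7Z$ background validators of type $(\{-3\},1)$;
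\item $\lceil2\theta ZW_j\gamma_j\rceil$ validators of type $(K_j,\gamma_j)$, for each group $j$;
\item the operator, with budget $\frac32\omega Z$, linear cost $1-3\delta$, and no quadratic cost.
\end{itemize}
All linear cost coefficients are positive. The price-taking stakes~\eqref{eq:solo} of the background validators sum to $ZY(y)+\tO(1)$.

Given a mixed profile, let $(1+s_j)/2$ be the average entry probability in group $j$. Assign each count $L$ of the operator to a level $a$ that minimizes $|L/Z-\omega/(y_a+3)|$, and let $\mu$ be the resulting distribution.

\paragraph{Step 3: Clear the market.}
At $z=ZT(y)$ with $y\in[-3,8]$, a solo validator has
\[
\phi(z)=\frac{\delta(y-u+\gamma)}{\delta\gamma+O(1/Z)}=1+\frac{y-u}\gamma+O(1/Z).
\]
Its stake in~\eqref{eq:reset} is therefore $q(y)+O(1/Z)$, and its payoff at that stake is $\delta\pi(y)+O(1/Z)$.

At $z=ZT(-3)$, the stakes in~\eqref{eq:reset} sum to at most $Z(Y(-3)+\frac32\omega+\tO(\theta))$. By~\eqref{eq:ends}, this is less than $z$. Hence $y>-3$ at every nonzero count profile. An active background validator could stake one unit, so it earns at least $\delta(y+3+\gamma/2)\ge\delta/2$. Since background validators nearly optimize, they all enter with probability one. From now on we consider only profiles in which they do.

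At $z=ZT(8)$, their stakes alone exceed $z$, again by~\eqref{eq:ends}. Thus $y\in(-3,8)$. Let $xZ$ be the operator's stake, and let $ZG(y)$ be the sum of $q(y)$ over the active members of the groups. Both $G$ and its Lipschitz constant are $\tO(\theta)$. Market clearing gives
\begin{equation}\label{eq:clear}
x=U(y)-G(y)+\tO(\theta^2).
\end{equation}
The operator's payoff is $\delta Z(y+3)x$. We drop the factor $\delta Z$ below. Since $S\ge ZT(8)$, claim (ii) follows from the budgets.

\paragraph{Step 4: Locate the operator's counts.}
The operator has $\phi(S)=2S\delta(y+3)/(1+\delta y)\le30\delta Z$. A count $L<30\delta Z$ therefore gives $x\le30\delta$ and a payoff of at most $330\delta<\omega/2$.

A count $L\ge30\delta Z$ gives $x=L/Z$, whatever the cap. Let $\hat y=U^{-1}(x)$. By~\eqref{eq:clear}, $y=\hat y+\tO(\theta)$ for all entry decisions of the groups. Since $x\le\frac32\omega$, the slope bound on $U$ and~\eqref{eq:ends} give $\hat y+3\ge1/5$. By~\eqref{eq:tangent}, the payoff is at most
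\[
\omega-10^{-4}\omega\min_a(\hat y-y_a)^2+\tO(\theta).
\]
The feasible count $L^a=\lfloor\omega Z/(y_a+3)\rfloor$ gives $y=y_a+\tO(\theta)$ and payoff $\omega+\tO(\theta)$. Consequently, for each count that the operator uses, there is a level $a$ such that
\begin{equation}\label{eq:local}
y=y_a+\tO(\sqrt\theta)\quad\text{for all entry decisions of the groups}.
\end{equation}
Then $x=\omega/(y_a+3)+\tO(\sqrt\theta)$, so $a$ is the level assigned to this count. Claim (iii) follows, because the groups have only $\tO(\theta)Z$ members.

\paragraph{Step 5: Compare the levels.}
Suppose that~\eqref{eq:local} holds. Distinct levels are at least $\Delta$ apart, so~\eqref{eq:tangent} gives $U(y)=U_a(y)-\theta d_a'$. By~\eqref{eq:clear}, the operator's payoff is
\[
(y+3)U_a(y)-(y_a+3)\bigl(\theta d_a'+G(y_a)\bigr)+\tO(\theta^{3/2}).
\]
The first term is at most $\omega$, and it equals $\omega-\tO(\theta^2)$ for the count $L^a$. Entry is independent of the operator's count, and $\theta d_a'+\E G(y_a)=\theta g_a+\tO(\theta^2)$.

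Thus a used count assigned to $a$ has expected payoff at most $\omega-\theta(y_a+3)g_a+\tO(\theta^{3/2})$. The count $L^b$ has expected payoff $\omega-\theta(y_b+3)g_b+\tO(\theta^{3/2})$. This proves (E2) with error $\tO(\sqrt\theta)\le e$.

Finally, \eqref{eq:local} holds whether or not a given member of group $j$ enters. Its expected payoff from entry is therefore $\delta\Gamma_j/\gamma_j+\tO(\sqrt\theta)$. If $|\Gamma_j|>e$, this has the sign of $\Gamma_j$ and absolute value at least $\delta e/14>2/Z$. This proves (i).\qed

\subsection{Proof of Proposition~\ref{prop:entry}}\label{app:entry}

\paragraph{Step 1: Choose the band.}
Set
\[
\Delta=\frac{\min\{h,\zeta\}}{200n},\qquad \nu=\frac1{10n},\qquad \eta=\frac{\nu\Delta}{10},\qquad \chi=\frac{\eta\Delta\zeta}{100},\qquad e=\frac{\chi^2}{100}.
\]
The reference values are $\Psi^*_{-1}=1/4$ and $\Psi_a^*=\nu\Delta(n-a)(n-a+1)/2$ for $0\le a\le n$. Let $\Psi^*$ interpolate them linearly between levels. The half-widths of the band are $\eta_{-1}=1/20$ and $\eta_a=\eta$ for $a\ge0$. Given $\mu$, define
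\[
f(a)=\frac{\Psi(y_a)-\Psi_a^*}{\eta_a}\qquad(-1\le a\le n),
\]
and interpolate linearly on $[0,n]$. Then $f(n)=0$. The value $f(-1)$ is used only for claim (iii).

Call a function \emph{banded} if it is continuous and linear between levels, is within $1/10$ of $2$ at $y_{-2}$, is within $2\eta_a$ of $\Psi_a^*$ at $y_a$ for $-1\le a<n$, and vanishes at $y_n$. Its slope lies in $[-0.65,-0.51]$ on $[-2,1]$ and in $[-0.36,-0.14]$ on $[1,2]$. On $[y_a,y_{a+1}]$ with $a\ge0$, its slope is within $0.4\nu$ of $-\nu(n-a)$. Hence the slopes of a banded function are strictly increasing, and the last one is negative.

\paragraph{Step 2: Specify the groups.}
For $u\in[1,3]$ and $|t|\le1/2$, the number $\gamma=u+\sqrt{u^2-2t}\in[1,7]$ solves $\gamma(u-\gamma/2)=t$. A group \emph{with interval $K$ and threshold $t$} uses a rational $\gamma\in[1,7]$ that solves this equation within $e$. The groups are as follows.
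\begin{itemize}
\item Sensor $j$ has interval $K_j=2+\Delta I_j$, threshold $\int_{2+\Delta I_j}\Psi^*+\eta\Delta\tau_j$, and weight $w_j/\Delta$. For the marked sensor, we extend $K_j$ to the left by $\chi$.
\item For $-1\le a<n$, an \emph{upper guard} and a \emph{lower guard} have interval $[y_a,y_a+\chi]$. Their thresholds are $\chi(\Psi_a^*+\eta_a)$ and $\chi(\Psi_a^*-\eta_a)$, and their weights are $3nH/\chi$ and $H/\chi$. We write $s_a^+$ and $s_a^-$ for their states.
\item The \emph{anchor} has type $(\{1/2\},1)$, weight $A$, and state $s_A$. Its gain is $\bar y$, and it adds $As_A$ to every $g_a$.
\end{itemize}
The guards and the anchor are the auxiliary groups. Put $\beta_{-1}=0$ and $J_{-1}=w_*s_*\chi/\Delta$, where $w_*$ is the weight of the marked sensor. Let $H=1+\max_a|\beta_a|+\sum_jw_j$, which bounds every $|J_a|$. Choose $d_{-2}=d_{-1}=0$ and $d_{a+1}-d_a=\beta_a+3nH-H$ for $a\ge-1$. Then $\Lambda_a=g_{a+1}-g_a$ satisfies $\Lambda_{-2}=0$ and
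\begin{equation}\label{eq:increment}
\Lambda_a=J_a+3nH(s_a^++1)+H(s_a^--1)\ge-3H\qquad(-1\le a<n).
\end{equation}
Finally, let $H'$ be a polynomial bound on $|g_a-As_A|$ over all levels and states, and put $A=2H'+1$.

\paragraph{Step 3: Fix the mean.}
If $\bar y>e$, then $s_A=1$. The quantity $(y_a+3)g_a$ is at most $A+H'$ at level $-2$ and at least $4(A-H')$ at every other level. By (E2), $\mu_{-2}=1$, a contradiction. If $\bar y<-e$, then $s_A=-1$. The same quantity is at least $-A-H'$ at level $-2$ and at most $-4(A-H')$ at level $-1$. Then $\mu_{-2}=0$ and $\bar y\ge1$, again a contradiction. Hence $|\bar y|\le e$. It follows that $\mu_{-2}>0$ and that $\Psi(y_{-2})=2+\bar y$ is within $e$ of $2$.

Each sensor or guard now has a gain within $8e$ of $\int_K\Psi-t$. For a sensor, this gives $|\Gamma_j-\eta\Delta R_j|\le2\chi$, including the effect of the extension. Since $\eta\Delta\zeta=100\chi$, the assertion about readings in (i) follows. Because $\Psi$ is $1$-Lipschitz, the upper and lower guards have gains within $\chi^2$ of $\chi\eta_a(f(a)-1)$ and $\chi\eta_a(f(a)+1)$. By (E1),
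\begin{equation}\label{eq:guards}
|f(a)\mp1|>\zeta\quad\Longrightarrow\quad s_a^\pm=\sgn\bigl(f(a)\mp1\bigr).
\end{equation}

Let $m=\min_a(y_a+3)g_a$, and define the slack $\sigma_a=g_a-m/(y_a+3)\ge0$. By (E2), $\sigma_a\le e$ whenever $\mu_a>0$. Moreover,
\begin{equation}\label{eq:slack}
\sigma_{a+1}-\sigma_a=\Lambda_a+m\lambda_a,\qquad \lambda_a=\frac1{y_a+3}-\frac1{y_{a+1}+3}>0 .
\end{equation}
Here $\lambda_{-2}=3/4$, $\sum_a\lambda_a<1$, and $\lambda_a\le\Delta$ for $a\ge0$. Taking $a=-2$ and using $\mu_{-2}>0$ gives
\begin{equation}\label{eq:m}
m\ge-2e,\qquad\text{and}\qquad |m|\le2e\ \text{ if }\mu_{-1}>0 .
\end{equation}

\paragraph{Step 4: Bound $f$ above.}
Suppose that $f(a)>1+\zeta$. Then $\Psi(y_a)>0$, so $\mu_b>0$ for some $b>a$. By~\eqref{eq:guards}, both guards at $a$ have state $1$, so $\Lambda_a\ge6nH-H$. Summing~\eqref{eq:slack} from $a$ to $b-1$ gives $\sigma_b\ge6nH-H-3nH-2e>e$, a contradiction.

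\paragraph{Step 5: Bound $f$ below.}
Let $\underline\Psi$ be the banded function that agrees with $\Psi$ at $y_{-2}$ and $y_n$ and equals $\Psi_a^*-(1+\zeta)\eta_a$ at the other levels. Suppose that $\Psi-\underline\Psi$ has a negative minimum. It is attained at a level $a$ with $-1\le a<n$. At a minimum, the slope of $\Psi$ jumps by at least as much as the slope of $\underline\Psi$. Hence $\mu_a>0$ and $\sigma_a\le e$.

Also $f(a)<-1-\zeta$, so both guards at $a$ have state $-1$ and $\Lambda_a\le-H$. Since $\sigma_{a+1}\ge0$, equation~\eqref{eq:slack} gives $m\lambda_a\ge H-e$. If $a=-1$, this contradicts~\eqref{eq:m}. If $a\ge0$, it gives $m\ge H/(2\Delta)\ge100nH$. Summing~\eqref{eq:slack} from $-2$ to $a-1$ then gives $\sigma_a\ge\frac34m-3nH>e$, a contradiction. Thus $|f(a)|\le1+\zeta$ for all $a\ge-1$, which proves (I1).

\paragraph{Step 6: Balance the loads.}
The function $\Psi$ is now banded, so every level has positive probability. This proves (ii). All slacks therefore lie in $[0,e]$, and \eqref{eq:slack} and~\eqref{eq:m} give $|\Lambda_a|\le3e$.

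If $J_a>3e$, then~\eqref{eq:increment} forces $s_a^-<1$, and~\eqref{eq:guards} gives $f(a)\le-1+\zeta$. If $J_a<-3e$, it forces $s_a^+>-1$, and so $f(a)\ge1-\zeta$. For $a\ge0$ this proves (I3). For $a=-1$ it proves (iii), because $|J_{-1}|\ge\chi/\Delta>3e$ when $|s_*|=1$.\qed

\subsection{Proof of Lemma~\ref{lem:interval}}\label{app:interval}

Let $n=4k$, $P=2k+3$, and $\zeta=\xi^2$. Gate $v$ occupies the block $[b_v,b_v+4]$, where $b_v=4(v-1)$. The bias is $1$ on cell $b_v+2$ and $0$ on the other cells of the block. Writing $b=b_v$, the gate has the following sensors.
\begin{center}
\begin{tabular}{llcc}
\toprule
Sensor & Interval & Threshold & Weight\\
\midrule
Ground & $[b,b+\xi]$ & $0$ & $P^2/\xi$\\
Lever & length $\xi$, centered at $b+13/9$ & $0$ & $P^2/\xi$\\
Span & $[b,b+4]$ & $0$ & $P$\\
Wire from input $u$ & between $b_u+1$ and $b+3$ & $\iota o_v/10$ & $1$\\
\bottomrule
\end{tabular}
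\end{center}
There are two wires, one for each input. A wire has orientation $\iota=1$ if $b_u+1<b+3$, and $\iota=-1$ otherwise. The marked sensor has interval $[0,b_{v^*}+1]$, threshold $0$, and weight $1$. In total, $P-2$ sensors have weight $1$. Consider a $\zeta$-solution and write $X_v=f(b+2)$. All implied constants below are absolute.

\paragraph{Step 1: Determine the shape of a block.}
The ground sensor reads $\xi f(b+\xi/2)$. If this exceeded $\zeta$, then (I2) would give $J_b\ge P^2-2P>\zeta$. By (I3), $f(b)\le-1+\zeta$, and the reading would be negative. A reading below $-\zeta$ is excluded in the same way. Hence $f(b)=O(\xi)$. The same bound holds for $f(b+4)$, by the next block or by $f(n)=0$.

The lever reads $\xi(5f(b+1)+4X_v)/9$. If this exceeded $\zeta$, then $J_{b+1}>\zeta$ and $f(b+1)\le-1+\zeta$. By (I1), the reading would again be negative. Together with the symmetric case, this gives $f(b+1)=-\frac45X_v+O(\xi)$.

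The span therefore reads $\frac15X_v+f(b+3)+O(\xi)$. If this exceeded $\zeta$, then $J_{b+3}\ge2$ and $f(b+3)\le-1+\zeta$, which is another contradiction. By symmetry, $|\int_b^{b+4}f|\le\zeta$ and $f(b+3)=-\frac15X_v+O(\xi)$. This value is far from $\pm1$, so (I3) gives $|J_{b+3}|\le\zeta$.

\paragraph{Step 2: Read the wires.}
The integral of $f$ over any union of whole blocks has absolute value at most $k\zeta\le\xi$. Thus
\[
\int_0^{b_u+1}f=-\tfrac25X_u+O(\xi),\qquad \int_0^{b_v+3}f=\tfrac1{10}X_v+O(\xi).
\]
The first identity and (I2) prove the claim about the marked sensor. For a wire $j$ from $u$ to $v$, the two identities give
\begin{equation}\label{eq:wire}
\iota_jR_j=\tfrac1{10}(X_v+4X_u-o_v)+O(\xi).
\end{equation}

The two wires $j,j'$ into $v$ are the only sensors that load cells $b+2$ and $b+3$ differently. Such a wire covers only the first of these cells if $\iota=1$, and only the second if $\iota=-1$. Since $|J_{b+3}|\le\zeta$, we obtain
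\begin{equation}\label{eq:load}
\bigl|J_{b+2}-(1+\iota_js_j+\iota_{j'}s_{j'})\bigr|\le\zeta .
\end{equation}
Steps 1 and 2 have not used (I2) for any wire.

\paragraph{Step 3: Verify the gate.}
This step uses (I2) only for the two wires into $v$. Let $X^\circ=o_v-4\max\{X_u,X_{u'}\}$, and take $\xi_0$ small.

If $X_v>X^\circ+1/40$, then~\eqref{eq:wire} gives $\iota s=1$ for at least one wire. By~\eqref{eq:load} and (I3), $|X_v+1|\le\zeta$. Then $X^\circ<-1$, so the error in~\eqref{eq:gate} is at most $\zeta$. If $X_v<X^\circ-1/40$, then $\iota s=-1$ for both wires. Now $|X_v-1|\le\zeta$ and $X^\circ>1$, with the same conclusion. In the remaining case, (I1) bounds the error by $1/40+\zeta\le1/20$.\qed

\section{Proof of Theorem~\ref{thm:np}}\label{app:np}

\paragraph{Step 1: Build a circuit from a 3-CNF formula.}
Each variable has two \emph{choice gates}, each the negation of the other. Each choice gate supplies both inputs of a \emph{literal gate} with offset $-2$. The two literal gates represent the variable and its negation. We evaluate the formula on the literal gates, implementing OR as a negated NOR and AND as a NOR of negations. Let $v^*$ be the output gate.

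Construct the population as in Theorem~\ref{thm:ppad}. Here we take $\xi=\xi_1/k$, where $\xi_1\le\xi_0$ is a sufficiently small constant depending on the design and $\omega$. Write $\psi=\Psi(1)$.

\paragraph{Step 2: Unsatisfiable formulas.}
Every equilibrium gives a solution of the circuit. The two choice gates of a variable cannot both be below $-1/4$, since each would then be true. A choice gate with value at least $-1/4$ makes its literal gate false. Hence there is a truth assignment under which every false literal has a false gate.

If the formula is unsatisfiable, some clause has only false literal gates, and $v^*$ is false. By Lemma~\ref{lem:interval} and Proposition~\ref{prop:entry}(iii), every equilibrium has $|\psi-0.2|\le\zeta$.

\paragraph{Step 3: Satisfiable formulas.}
Fix a satisfying assignment. Give a choice gate $v$ the target $x_v=-1$ if it feeds a true literal, and $x_v=1$ otherwise. For each wire $j$ into $v$, require all members of its group to enter, or all to stay inactive, so that $\iota_js_j=-x_v$. By Nash's theorem, the finite game among the remaining validators has an equilibrium. We show that the resulting profile is an equilibrium of the full game.

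Propositions~\ref{prop:population} and~\ref{prop:entry} give (I1) and (I3), and they give (I2) for all sensors except the constrained wires. Thus \eqref{eq:wire} and~\eqref{eq:load} hold. By~\eqref{eq:load} and (I3), each choice gate has $|X_v-x_v|\le\zeta$. Its input has the opposite target, so~\eqref{eq:wire} gives $\iota_jR_j=-0.3x_v+O(\xi)$ for each constrained wire. Therefore $|R_j|>\zeta$ and $\sgn R_j=s_j$. By Propositions~\ref{prop:entry}(i) and~\ref{prop:population}(i), every constrained validator strictly prefers its required action.

The profile is thus an equilibrium. Its literal gates follow the satisfying assignment, so $v^*$ is true and $|\psi-0.3|\le\zeta$.

\paragraph{Step 4: Compare the outcomes.}
In every equilibrium, $|\bar y|\le\zeta$, and the levels $y_0,\dots,y_n$ lie within $\zeta$ of $2$. Up to errors $O(\zeta)$, it follows that
\[
\sum_{a\ge0}\mu_a=\psi,\qquad \mu_{-2}=\frac{1+\psi}3,\qquad \mu_{-1}=\frac{2-4\psi}3 .
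\]
Proposition~\ref{prop:population}(iii) then gives
\begin{align*}
\frac{\E S}Z&=\frac{T(-2)+2T(1)}3+\frac{4\psi}3\Bigl[\tfrac14T(-2)+\tfrac34T(2)-T(1)\Bigr]+O(\zeta),\\
\frac{\E\Dop}Z&=\frac{M_0}Z+\frac\omega2+\frac{\omega\psi}5+O(\zeta).
\end{align*}
The bracket is a positive constant because $T$ is strictly convex. Both quantities lie in $[1/2,2]$, and both main terms increase in $\psi$ at a constant positive rate. Let $S^*/Z$ and $D^*/Z$ be the main terms at $\psi=1/4$. For small $\xi_1$, Step 2 places every equilibrium below both targets, while Step 3 gives an equilibrium above both by a constant factor. This proves the first statement.

For the second statement, negate the output gate. If the formula is unsatisfiable, every equilibrium then has $|\psi-0.3|\le\zeta$. If it is satisfiable, some equilibrium has $|\psi-0.2|\le\zeta$. The same targets separate the two cases.\qed

\end{document}
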